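# STEEPEST DESCENT EVOLUTION EQUATIONS IN $\mathbb R^n$: AN EXCHANGE INEQUALITY AND CONVERGENCE FOR ARBITRARY PARAMETRIZATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider $\dot u(t)\in-\partial f(u(t),r(t))$ in $\mathbb R^n$, where the convex functions $f(\cdot,r)$ approximate a convex function $f$ and have minimizers $x(r)$ that converge as $r\to0$. Cominetti and Alemany proved that $u(t)$ tends to a minimizer of $f$ if the path $x(r)$ has finite length and $r(t)$ decreases fast enough.

We first weaken their decay condition to a local one. We then remove both hypotheses, and the monotonicity of $r(t)$, for families that satisfy a four-point exchange inequality. These include all separable convex penalizations of faithfully convex programs. When the Cauchy problem is solvable, we also identify the closure of the set of limits.

For a class of $C^2$ functions defined by a cone of admissible Hessians, the inequality is necessary as well as sufficient for all such equations to converge. It holds exactly when the cone lies in a finitely generated cone of positive semidefinite matrices.

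## 1. INTRODUCTION

Consider the problem

$$(P)\qquad \min\{f(x):x\in\mathbb R^n\},$$

with $f$ closed, proper and convex, and with solution set $S(P)\ne\emptyset$. The solutions of $\dot u\in-\partial f(u)$ converge to points of $S(P)$ (see [6, Brézis], [7, Bruck]). Penalty, barrier and viscosity methods replace $(P)$ by problems

$$(P_r)\qquad \min\{f(x,r):x\in\mathbb R^n\}$$

whose solutions $x(r)$ tend to some $x^*\in S(P)$. Letting the parameter tend to $0$ during the descent gives

$$(EV)\qquad \dot u(t)\in-\partial f(u(t),r(t)).$$

Attouch and Cominetti [3] studied $(EV)$ for slowly decaying $r(t)$ and strongly convex approximations. For fast decay, Cominetti and Alemany [8, Theorem 4.1] proved convergence to a point of $S(P)$. Besides the assumptions $(H)$ and $(C)$ of §2, they require that $r(t)$ be differentiable and decreasing, that

$$(1)\qquad x(\cdot)\text{ be locally absolutely continuous with }\int_0^{r_0}|x'(r)|\,dr<\infty\ \text{ for some }r_0>0,$$

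and that for every $z\in S(P)$ there be $\epsilon>0$ with

$$(2)\qquad \int_0^\infty\big[f(x(r(t))+\epsilon(z-x^*),r(t))-f(x(r(t)),r(t))\big]\,dt<\infty .$$

Some parametrizations are neither slow nor fast, and [8, §5] asks whether $u(t)$ always converges.

Positive answers were later found for particular schemes. Baillon and Cominetti [4] settled the exponential penalty in linear programming. Cominetti and Courdurier [9] treated penalties $f_0+r\sum_i\theta(f_i/r)$ with a fixed kernel $\theta$, under assumptions of quasi-analytic type on the data. Cominetti, Peypouquet and Sorin [10] handled Tikhonov regularization without (1). The abstract criteria of [2, 4, 12] restrict the speed at which the data vary.

In §3 we replace (2) by a weaker, local condition, which gives a strict extension of [8, Theorem 4.1]. An example shows that the answer to the question of [8] is negative if no further hypothesis is made.

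The main result is in §4. It rests on an *exchange inequality*, a property of the family $f(\cdot,r)$ that does not involve the parametrization. Under this inequality, $(H)$ and $(C)$ imply that every solution converges to a point of $S(P)$, for every function $r(t)\to0$. Neither (1) nor (2) is needed, nor any regularity with respect to $r$. The theorem covers sums $\sum_i\theta_i(g_i(x),r)$ with faithfully convex $g_i$ and convex nondecreasing kernels that depend on $r$ in an arbitrary way. Compared with [9], the kernels are far more general and the assumption on the $g_i$ is somewhat stronger.

In §5 we show that the inequality cannot be weakened for classes of $C^2$ functions defined by a cone of Hessians, and we estimate the rate of convergence and the length of trajectories in the classes where it holds. Finally, §6 treats linear programming. All results are finite dimensional; the weak convergence theorem [8, Theorem 4.2] is not addressed. For convex analysis we refer to [16].

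## 2. BASIC ASSUMPTIONS

The functions $f$ and $f(\cdot,r)$, $0<r\le\bar r$, are closed, proper and convex on $\mathbb R^n$, and $S(P)\neq\emptyset$. We assume:

$(H)$ each $(P_r)$ has a solution $x(r)$, and as $r\to0$ we have $x(r)\to x^*$ and $\min f(\cdot,r)\to\min f$;

$(C)$ $f(x)\le\liminf_k f(x_k,r_k)$ whenever $x_k\to x$ and $r_k\to0$.

Unlike in [8], the path $x(\cdot)$ need not be continuous. A *parametrization* is any function $r:[0,\infty)\to(0,\bar r]$ tending to $0$. A *solution* is a locally absolutely continuous curve on a half-line $[T,\infty)$ that satisfies $(EV)$ almost everywhere. We write $\Pi_Q$ and $N_Q$ for the projection and the normal cone of a closed convex set $Q$, and we put

$$f_t=f(\cdot,r(t)),\qquad x_t=x(r(t)),\qquad G(d,t)=f_t(x_t+d)-f_t(x_t)\in[0,+\infty].$$

A function of $t$ is called *summable* if it is bounded above, for almost all large $t$, by a nonnegative integrable function. The set

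$$D=\{d\in\mathbb R^n: G(d,\cdot)\text{ is summable}\}$$

is convex and contains $0$. If $d\in D$, then $G(d,t_k)\to0$ along some sequence $t_k\to\infty$, so $(H)$ and $(C)$ give $f(x^*+d)\le\min f$. Since $S(P)$ is closed,

$$(3)\qquad x^*+\overline D\subset S(P).$$

Both convergence theorems use the following substitute for Opial's lemma.

**Lemma 2.1.** *Let $u$ be a bounded, locally absolutely continuous curve on a half-line. Let $a\in\mathbb R^n$, and let $z$ be a cluster point of $u$ at maximal distance from $a$. Suppose that, for some open neighborhood $U$ of $z$ and some $\sigma\in\{-1,1\}$, the function $\sigma\langle\dot u(t),z-a\rangle\,\mathbf 1_U(u(t))$ is summable. Then $u(t)\to z$.*

*Proof.* Put $d=z-a$ and $h(t)=\langle z-u(t),d\rangle$. Every cluster point $y$ satisfies $|y-a|^2\le|d|^2$, that is,

$$|y-z|^2\le2\langle z-y,d\rangle .$$

Hence $\liminf h=0$, and it suffices to prove $h\to0$.

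Choose $\eta>0$ such that $U$ contains the closed ball of radius $\sqrt{2\eta}$ about $z$. For large $t$, the inequality $h(t)\le\eta$ implies $u(t)\in U$; otherwise some cluster point would violate the displayed inequality. Therefore $\psi=\min(h,\eta)$ satisfies $\sigma\dot\psi\ge-\gamma$ for almost all large $t$, with $\gamma$ integrable. Being bounded, $\psi$ converges, and its limit is $\liminf\psi=0$. □

## 3. A LOCAL FAST DECAY CONDITION

Condition (2) compares the value at $x_t+\epsilon(z-x^*)$ with the global minimum of $f_t$. It is enough to compare it with the values of $f_t$ near $z$.

**Theorem 3.1.** *Assume $(H)$ and $(C)$. Let $p(t)$ be a locally absolutely continuous curve of finite length, with limit $a$, such that $f_t(p(t))-\min f_t$ is summable. Suppose that for each $z\in S(P)$ there are $\epsilon>0$, an open neighborhood $U$ of $z$ and an integrable function $\gamma\geq0$ such that, for almost all large $t$,*

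$$(4)\qquad f_t\big(p(t)+\epsilon(z-a)\big)\le\inf_U f_t+\gamma(t).$$

*Then every solution of $(EV)$ converges to a point of $S(P)$.*

*Proof.* We begin as in [8]. All inequalities hold for almost all large $t$. Let $\gamma_0\ge0$ be an integrable majorant of $f_t(p)-\min f_t$. Put $\varphi=\frac12|u-p|^2$ and $\Delta=\langle-\dot u,u-p\rangle$. The subgradient inequality gives

$$0\le f_t(u)-\min f_t\le\Delta+\gamma_0 .$$

Hence

$$\dot\varphi=-\Delta-\langle\dot p,u-p\rangle\le\gamma_0+|\dot p|(1+\varphi),$$

and $\varphi$ is bounded by Gronwall's lemma. Integrating the identity for $\dot\varphi$ shows that the nonnegative function $\Delta+\gamma_0$ is integrable. So $\Delta$ and $\dot\varphi$ are integrable, and $|u(t)-a|$ converges.

Moreover, $f_t(u(t))-\min f_t\to0$ along some sequence of times tending to infinity. By $(H)$ and $(C)$, the curve $u$ has a cluster point $z\in S(P)$. All cluster points are equidistant from $a$, so $z$ is a farthest one. When $u(t)\in U$, condition (4) yields

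$$-\Delta-\epsilon\langle\dot u,z-a\rangle=\langle-\dot u,\,p+\epsilon(z-a)-u\rangle\le f_t(p+\epsilon(z-a))-f_t(u)\le\gamma .$$

Lemma 2.1 applies with $\sigma=-1$. □

*Remark 3.1.* The choice $p(t)=x_t$, $U=\mathbb R^n$ recovers [8, Theorem 4.1]. The choice of a constant $p\in S(P)$, with $\epsilon=1$ and $U=\mathbb R^n$, gives a summability condition of the type used in [2, 4]. Remark 4.3 and Proposition 6.1 show that (4) can hold with $\gamma=0$ while (2) fails.

### 3.1. Example: a divergent trajectory

Condition (4) cannot simply be omitted. We show this by the familiar device of rotating the sublevel sets.

Let $n=2$, $\mathbf e(\alpha)=(\cos\alpha,\sin\alpha)$ and $r(t)=(1+t)^{-1/2}$. Define $\rho$ by

$$\dot\rho=-r(1-\cos r)-r^4\rho,\qquad\rho(0)=3 .$$

Since $\int_0^\infty r^4\,dt=1$ and $\int_0^\infty r(1-\cos r)\,dt\le1$, variation of constants gives $\rho\ge(3-e)/e>0$. So $\rho$ decreases to a positive limit, while

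$$\alpha(t)=\int_0^t\frac{r\sin r}{\rho}\,d\tau\longrightarrow\infty .$$

Define $c(\cdot)$ on $(0,1]$ by $c(r(t))=\mathbf e(\alpha(t)+r(t))$, and set

$$f(x,r)=r\big(|x|-\langle c(r),x\rangle\big)+\tfrac12r^4|x|^2 .$$

These functions are strongly convex, have $x(r)\equiv0$, and tend to $f\equiv0$ locally uniformly. Thus $(H)$, $(C)$ and (1) hold. Differentiation shows that $u=\rho\,\mathbf e(\alpha)$ solves $(EV)$, and its cluster points fill a circle.

## 4. CONVERGENCE FOR ARBITRARY PARAMETRIZATIONS

We say that a family $\mathcal G$ of convex functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$ satisfies the *exchange inequality* if the following holds.

$(E)$ For all $a,b\in\mathbb R^n$ and $s\in(0,1)$ there is $\delta>0$ such that

$$g\big(x+s(b-a)\big)+g\big(y-s(b-a)\big)\le g(x)+g(y)$$

whenever $g\in\mathcal G$, $|x-a|<\delta$ and $|y-b|<\delta$.

For $x=a$ and $y=b$ the inequality follows from convexity. Condition $(E)$ asks that it persist when the endpoints are perturbed and the displacement is kept fixed. The name is borrowed from the exchange axiom for M-convex functions [15], which has the same four-point form. Examples are given in §4.1.

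**Theorem 4.1.** *Assume $(H)$ and $(C)$, and let the family $\{f(\cdot,r)\}$ satisfy $(E)$. Then, for every parametrization, every solution of $(EV)$ converges, and its limit belongs to $x^*+\overline D\subset S(P)$.*

We first record the basic consequence of $(E)$. Fix $z\in\mathbb R^n$ and $s\in(0,1)$, and put $d=z-x^*$. Apply $(E)$ with $a=x^*$, $b=z$ and $x=x_t$. For $t$ large, $y$ near $z$ and $w\in\partial f_t(y)$, we get

$$s\langle w,d\rangle\ge f_t(y)-f_t(y-sd)\ge G(sd,t).$$

Thus there is $\delta>0$ such that, for all large $t$,

$$(5)\qquad s\langle w,d\rangle\ge G(sd,t)\ge0\qquad\text{whenever }|y-z|<\delta,\ w\in\partial f_t(y).$$

Without (1), even the boundedness of $u$ is in question. We obtain it by assembling finitely many of the inequalities (5) into a small invariant polytope.

**Lemma 4.2.** *Let $\delta(\cdot)$ be any positive function on the unit sphere. There are finitely many unit vectors $e_j$ and numbers $c_j>0$ such that*

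$$Y=\{y:\langle y,e_j\rangle\le c_j\text{ for all }j\}$$

*lies in the open unit ball, and $|y-e_j|<\delta(e_j)$ on each set $F_j=\{y\in Y:\langle y,e_j\rangle=c_j\}$.*

*Proof.* We may assume $\delta\le1$. Put $c(e)=1-\delta(e)^2/2$. The open half-spaces $\{y:\langle y,e\rangle>c(e)\}$ cover the unit sphere. Take a finite subcover, indexed by vectors $e_j$, and put $c_j=c(e_j)$. The convex set $Y$ contains $0$ and misses the sphere, so it lies in the open unit ball. For $y\in F_j$,

$$|y-e_j|^2=|y|^2-2c_j+1<2-2c_j=\delta(e_j)^2.\qquad\square$$

**Lemma 4.3.** *Assume $(H)$ and $(E)$. For each $\epsilon>0$ there are a polytope $Q$, with $x^*\in Q\subset B(x^*,\epsilon)$, and a time $T_\epsilon$ such that*

$$\langle w,y-\Pi_Qy\rangle\ge0\qquad\text{for all }t\ge T_\epsilon,\ y\in\mathbb R^n,\ w\in\partial f_t(y).$$

*Proof.* For a unit vector $e$, let $\epsilon\,\delta(e)$ be the radius given by (5) for $z=x^*+\epsilon e$ and $s=1/2$. Take $Y$ from Lemma 4.2 and put $Q=x^*+\epsilon Y$. Choose $T_\epsilon$ so that, for $t\ge T_\epsilon$, we have $x_t\in\operatorname{int}Q$ and (5) holds for each of the finitely many points $x^*+\epsilon e_j$.

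The cone $N_Q(p)$ is generated by those $e_j$ whose constraints are active at $p$. Therefore, for $t\geq T_\epsilon$,

$$(6)\qquad \langle q,\nu\rangle\ge0\qquad\text{for all }p\in Q,\ q\in\partial f_t(p),\ \nu\in N_Q(p).$$

Now fix $y$ and $w\in\partial f_t(y)$. For $\lambda>0$, let $p$ minimize $\lambda f_t+\frac12|\cdot-y-\lambda w|^2$ over $Q$. Since $\operatorname{dom}f_t$ meets $\operatorname{int}Q$, the sum rule gives $q\in\partial f_t(p)$ and $\nu\in N_Q(p)$ with

$$y+\xi=p+\nu,\qquad \xi:=\lambda(w-q).$$

Monotonicity of $\partial f_t$ gives $0\le\langle\xi,y-p\rangle=\langle\xi,\nu\rangle-|\xi|^2$. Together with (6), this yields

$$|\xi|^2\le\lambda\langle w,\nu\rangle\le\lambda|w|\,(|y-p|+|\xi|).$$

Thus $\langle w,\nu\rangle\ge0$. Since $Q$ is bounded, we also get $\xi\to0$ as $\lambda\to0$. Finally $p=\Pi_Q(y+\xi)$, so $\nu\to y-\Pi_Qy$, and the claim follows in the limit. □

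*Proof of Theorem 4.1.* By Lemma 4.3,

$$\frac{d}{dt}\,\frac12\operatorname{dist}(u,Q)^2=\langle\dot u,u-\Pi_Qu\rangle\le0$$

for almost all $t\ge T_\epsilon$. Consequently every solution defined at time $T$ satisfies

$$(7)\qquad |u(t)-x^*|\le|u(T)-x^*|+\epsilon\qquad(t\ge T\ge T_\epsilon).$$

In particular $u$ is bounded. Let $z$ be a cluster point farthest from $x^*$, and put $d=z-x^*$. By (5), $\langle\dot u,d\rangle\le0$ for almost all large $t$ at which $u(t)$ is near $z$. Lemma 2.1, with $\sigma=1$, gives $u(t)\to z$.

Now fix $s\in(0,1)$. By (5), for almost all large $t$,

$$0\le G(sd,t)\le-s\langle\dot u(t),d\rangle .$$

The right-hand side is nonnegative and has a bounded primitive, so it is integrable. Hence $sd\in D$. Letting $s\to1$ gives $d\in\overline D$, and (3) completes the proof. □

The set $x^*+\overline D$ cannot be replaced by a smaller closed set.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, fix a parametrization. Suppose that for every $T\ge0$ and $y\in\operatorname{dom}f_T$ there is a solution on $[T,\infty)$ with $u(T)=y$. Then the limits of these solutions form a dense subset of $x^*+\overline D$. In particular, all solutions converge to $x^*$ if and only if $D=\{0\}$.*

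*Proof.* It suffices to approximate $z=x^*+sd$, where $d\in D$ and $0<s<1$. Let $\gamma$ be an integrable majorant of $G(d,\cdot)$, and put $h=\frac12(1-s)d$.

Apply $(E)$ to the points $z$ and $x^*+d$ with ratio $1/2$. There is $\delta>0$ such that, for almost all large $t$, all $y$ with $|y-z|<\delta$ and all $w\in\partial f_t(y)$,

$$\langle w,h\rangle\le f_t(y+h)-f_t(y)\le f_t(x_t+d)-f_t(x_t+d-h)\le G(d,t)\le\gamma(t).$$

Choose $T_k\to\infty$ with $G(d,T_k)<\infty$. Let $u_k$ be the solution that starts at time $T_k$ from $x_{T_k}+sd\in\operatorname{dom}f_{T_k}$. These initial points tend to $z$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $t\ge T_k$.

By (7), $|u_k(t)-x^*|\le|sd|+o(1)$. As long as $u_k$ remains in $B(z,\delta)$,

$$\langle u_k(t)-x^*,sd\rangle\ge\langle u_k(T_k)-x^*,sd\rangle-\frac{2s}{1-s}\int_{T_k}^\infty\gamma=|sd|^2+o(1).$$

Expanding $|(u_k(t)-x^*)-sd|^2$, we find $|u_k(t)-z|=o(1)$ up to the first exit time. For large $k$ there is therefore no exit, and the limit of $u_k$ tends to $z$. □

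*Remark 4.1.* Suppose that on each ball $f_t$ is strongly convex with a modulus $\beta(t)$ such that $\int^\infty\beta=\infty$. Then $D=\{0\}$, so $u(t)\to x^*$. For families satisfying $(E)$, the slow decay theorems of [3], recalled in [8, Theorems 3.1 and 3.3], thus need neither (1) nor a condition on $\dot r$.

*Remark 4.2.* Convergence of $x(r)$ is indispensable. Suppose that the $f(\cdot,r)$ have a common domain and unique minimizers, and that $x(r_k)$ has no limit for some $r_k\downarrow0$. Keep $r(t)=r_k$ for at least one unit of time and until $|u(t)-x(r_k)|<1/k$, which eventually happens by [7]. The resulting solution does not converge.

*Remark 4.3.* If $t\mapsto x_t$ is locally absolutely continuous with finite length, comparability with a family satisfying $(E)$ is enough. Let $\{g_t\}$ satisfy $(E)$, and suppose that $g_t\geq0$ and

$$\kappa^{-1}g_t\le f_t-\min f_t\le\kappa g_t$$

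for a constant $\kappa\ge1$. Put $d=z-x^*$. Then $(E)$ gives $g_t(x_t+d/2)\le g_t(y)$ for $y$ near $z$ and $t$ large. With $\epsilon=1/(2\kappa^2)$, convexity yields

$$G(\epsilon d,t)\le2\epsilon\kappa\,g_t(x_t+d/2)\le f_t(y)-\min f_t.$$

This is (4) with $p(t)=x_t$ and $\gamma=0$.

### 4.1. Example: penalty and barrier schemes

Following Rockafellar [17], a convex function $g:\mathbb R^n\to\mathbb R$ is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the whole line through that segment. Real-analytic convex functions and strictly convex functions have this property.

For an $m\times n$ matrix $A$ with rows $A_i$, put

$$\mathcal K_A=\Big\{\sum_i\omega_iA_i^\top A_i:\ \omega_i\ge0\Big\}.$$

**Proposition 4.5.** *Each of the following families satisfies $(E)$:*

(a) *all functions $\sum_i\theta_i(x_i)$ with $\theta_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ convex;*

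(b) *all $C^2$ functions on $\mathbb R^n$ with Hessians in $\mathcal K_A$, for a fixed $A$;*

(c) *the functions $\Theta(g_1(x),\dots,g_m(x))$, where the $g_i$ are fixed and faithfully convex, $\Theta$ ranges over a family satisfying $(E)$, and each $\Theta$ is nondecreasing in its $i$-th variable unless $g_i$ is affine.*

*Proof.* Fix $a,b,s$ and put $d=b-a$.

(a) A coordinate with $d_i=0$ contributes equally to both sides. If $d_i\ne0$ and $\delta<(1-s)|d_i|/2$, then $sd_i=\tau(y_i-x_i)$ for some $\tau\in(0,1)$. Adding two convexity inequalities gives $\theta_i(x_i+sd_i)+\theta_i(y_i-sd_i)\le\theta_i(x_i)+\theta_i(y_i)$.

(b) Put $h=sd$ and $k=y-x-h$. For small $\delta$ the vector $k$ is close to $(1-s)d$, so $(A_ih)(A_ik)\ge0$ for all $i$. Hence

$$g(x)+g(y)-g(x+h)-g(y-h)=\int_0^1\!\!\int_0^1\langle\nabla^2g(x+\alpha h+\beta k)h,k\rangle\,d\alpha\,d\beta\ge0 .$$

(c) Put $g=(g_1,\dots,g_m)$ and $\ell=g(b)-g(a)$. We claim that for $x$ near $a$ and $y$ near $b$,

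$$g_i(x+sd)\le g_i(x)+s\ell_i,\qquad g_i(y-sd)\le g_i(y)-s\ell_i .$$

This is trivial if $d=0$, so let $d\neq0$. If $g_i$ is not affine on $[a,b]$, both inequalities are strict at $(x,y)=(a,b)$ and persist by continuity. Otherwise $g_i$ is affine on the line through $a$ and $b$. Its recession function then equals $\pm\ell_i$ at $\pm d$, and the inequalities hold for all $x,y$ by [16, Theorem 8.5]. For affine $g_i$ they are equalities.

The monotonicity of $\Theta$, followed by $(E)$ at the points $g(a)$ and $g(b)$, now gives

$$\begin{aligned}\Theta(g(x+sd))+\Theta(g(y-sd))&\le\Theta(g(x)+s\ell)+\Theta(g(y)-s\ell)\\&\le\Theta(g(x))+\Theta(g(y)),\end{aligned}$$

on neighborhoods that do not depend on $\Theta$. □

Combining (a) and (c) with Theorem 4.1, we obtain the following.

**Corollary 4.6.** *Let $f(x,r)=\sum_{i=1}^m\theta_i(g_i(x),r)$. Suppose that each $g_i$ is faithfully convex, and that each $\theta_i(\cdot,r):\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex, and nondecreasing unless $g_i$ is affine. Under the assumptions of §2, every solution of $(EV)$ converges to a point of $S(P)$, for every parametrization.*

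The kernels may be nonsmooth and may differ from one term to another, so interior, exterior and exact penalties can be mixed with regularizing terms. Faithful convexity cannot be dropped. The example of §3.1 has the above form, and the only $g_i$ there that is not faithfully convex is the Euclidean norm.

## 5. NECESSITY OF THE EXCHANGE INEQUALITY AND RATE OF CONVERGENCE

An individual scheme may converge without $(E)$, as Theorem 3.1 shows. For classes defined by their Hessians, however, $(E)$ is the exact condition.

Let $\mathcal K$ be a nonempty set of symmetric positive semidefinite matrices, stable under multiplication by nonnegative scalars. Let $\mathcal G_{\mathcal K}$ be the class of $C^2$ functions on $\mathbb R^n$ whose Hessians all lie in $\mathcal K$.

**Theorem 5.1.** *The following are equivalent:*

(a) *$\mathcal K\subset\mathcal K_A$ for some matrix $A$.*

(b) *$\mathcal G_{\mathcal K}$ satisfies $(E)$.*

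(c) *Whenever the assumptions of §2 hold with $f(\cdot,r)\in\mathcal G_{\mathcal K}$, every solution of $(EV)$ converges, for every parametrization.*

(d) *There is a compact convex set $B\ni0$ such that*

$$(8)\qquad |M\nu|\le\langle M\nu,b\rangle\qquad\text{for all }M\in\mathcal K,\ b\in B,\ \nu\in N_B(b).$$

*If these conditions fail, there is a counterexample to* (c) *in which $f(x,r)$ and $x(r)$ are $C^\infty$ and $r(t)=1/(1+t)$.*

The implication (a)⇒(d) is a continuous-time form of the boundedness theorem for relaxed projections onto finitely many hyperplanes [1, 14]; see also [5]. Convex bodies similar to $B$ appear in the work of Dupuis and Ishii [11] on the Skorokhod problem.

*Proof.* Proposition 4.5 gives (a)⇒(b), and Theorem 4.1 gives (b)⇒(c).

(c)⇒(d). A *move* with center $c$ is a map $y\mapsto c+\exp(-M)(y-c)$ with $M\in\mathcal K$. Let $R$ be the set of points reached from $0$ by finitely many moves with centers in the closed unit ball.

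Suppose first that $R$ is bounded. Its closed convex hull $B$ contains $0$ and is invariant under these moves. For $b\in B$ and $|c|\le1$, the curve $c+\exp(-\tau M)(b-c)$, $\tau\ge0$, starts at $b$ and stays in $B$. Differentiating at $\tau=0$ gives $\langle M\nu,c\rangle\le\langle M\nu,b\rangle$ for $\nu\in N_B(b)$. Maximizing over $c$ yields (8).

Suppose now that $R$ is unbounded. We construct a counterexample to (c). By scaling, for each $k$ there is a finite string of moves with centers of norm at most $1/k$ whose composition is $y\mapsto L_ky+y_k$, with $L_k$ linear and $|y_k|\ge1$. Reversing the signs of the centers gives $y\mapsto L_ky-y_k$. Any given point is displaced by at least $1$ under one of these two maps. Concatenating such strings, we obtain moves $(M_j,c_j)$, with $c_j\to0$, under which the orbit of $0$ does not converge.

Choose successive compact intervals $I_j\subset(0,\infty)$, separated by gaps of length $1$. Make them long enough to support smooth functions $\beta_j\ge0$ with $\int\beta_j=1$ and $\beta_j\|M_j\|\le1/j$. With $r(t)=1/(1+t)$, define

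$$f(y,r(t))=\tfrac12\sum_j\beta_j(t)\langle M_j(y-c_j),y-c_j\rangle .$$

Let $x(r(t))$ be a smooth curve that equals $c_j$ on $I_j$ and tends to $0$. Then $(H)$ and $(C)$ hold with $f\equiv0$. The solution starting at $0$ performs the $j$-th move during $I_j$ and rests in the gaps, so it does not converge.

(d)⇒(a). We first claim that for each vector $d$ there is $\kappa(d)>0$ such that

$$(9)\qquad |Md|\le\kappa(d)\langle Md,d\rangle\qquad\text{for all }M\in\mathcal K .$$

We use induction on the dimension, the case of dimension $0$ being trivial. If (9) fails, there are $M_k\in\mathcal K$ with $\|M_k\|=1$ and $|M_kd|>k\langle M_kd,d\rangle$. Along a subsequence $M_k\to M_\infty\neq0$, and $d$ belongs to the proper subspace $Z=\ker M_\infty$.

By continuity, (8) holds for $M_\infty$. Let $\dot y=-M_\infty y$, and put $b=\Pi_By$ and $\nu=y-b$. Then

$$\frac{d}{dt}\,\frac12|\nu|^2=-\langle M_\infty\nu,\nu\rangle-\langle M_\infty\nu,b\rangle\le0 .$$

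So $B$ is invariant under this flow. Letting $t\to\infty$ gives $\Pi_ZB=B\cap Z=:B'$. It follows that a vector $\nu\in Z$ normal to $B'$ at $b\in B'$ is also normal to $B$ at $b$. For $M\in\mathcal K$, the compression $M'=\Pi_ZM|_Z$ therefore satisfies

$$(10)\qquad |M'\nu|\le|M\nu|\le\langle M\nu,b\rangle=\langle M'\nu,b\rangle .$$

Thus the compressions satisfy (d) on $Z$. By induction, $|M'd|\le\kappa'\langle Md,d\rangle$ for some $\kappa'$ independent of $M$. Apply (10) with $\nu=d$ and with $b$ a maximizer of $\langle d,\cdot\rangle$ on $B'$. This gives $|Md|\le|b|\kappa'\langle Md,d\rangle$ for all $M\in\mathcal K$, contradicting the choice of $M_k$. The claim is proved.

Now apply Lemma 4.2 with $\delta(e)=1/\kappa(e)$. Let $\mathcal P$ be the set of symmetric matrices $M$ such that $\langle Me_j,y\rangle\ge0$ for all $j$ and all $y\in F_j$. It suffices to test the vertices of each $F_j$, so $\mathcal P$ is a polyhedral cone. It contains $\mathcal K$, because for $M\in\mathcal K$ and $y\in F_j$ inequality (9) gives

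$$\langle Me_j,y\rangle\ge\langle Me_j,e_j\rangle-|Me_j|\,|y-e_j|\ge0 .$$

Every $M\in\mathcal P$ is positive semidefinite. Indeed, let $Md=\mu d$ with $d\ne0$, and let $y$ maximize $\langle d,\cdot\rangle$ on $Y$. Then $d$ is a nonnegative combination of those $e_j$ for which $y\in F_j$, so $\mu\langle d,y\rangle=\langle Md,y\rangle\ge0$. Since $0\in\operatorname{int}Y$, we have $\langle d,y\rangle>0$, and hence $\mu\ge0$.

By the Minkowski–Weyl theorem [16, Theorem 19.1], $\mathcal P$ has finitely many generators. Each of them is a finite sum of matrices $A_i^\top A_i$ with $A_i$ row vectors. Collecting these rows proves (a). □

The set $B$ also yields estimates whose constants depend neither on the scheme nor on the parametrization.

**Theorem 5.2.** *For each matrix $A$ there is a constant $K$ with the following property. Assume $(H)$, and let each $f(\cdot,r)$ have an open domain on which it is $C^2$ with Hessians in $\mathcal K_A$. Let $u$ be a solution on $[T,\infty)$.*

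(a) *If $\beta\ge0$ is locally integrable and $\nabla^2f_\tau\succeq\beta(\tau)I$ on the segment $[x_\tau,u(\tau)]$ for almost all $\tau$, then for $t\ge T$*

$$|u(t)-x_t|\le\exp\Big(-\int_T^t\beta\Big)\,|u(T)-x_t|+K\sup_{T\le\tau\le t}|x_\tau-x_t| .$$

(b) *If $t\mapsto x_t$ is locally absolutely continuous, then*

$$\int_T^\infty|\dot u|\,dt\le K\Big(|u(T)-x_T|+\int_T^\infty|\dot x_t|\,dt\Big).$$

*Proof.* Take $B$ satisfying (8) for $\mathcal K_A$, and put $K=\max_{b\in B}|b|$. Let $v(\tau)=u(\tau)-x_\tau$. Averaging the Hessian over $[x_\tau,u(\tau)]$ gives, almost everywhere,

$$\dot u=-Mv,\qquad M=\sum_i\omega_i(\tau)A_i^\top A_i,\qquad\omega_i\ge0 .$$

(a) Fix $t$, and let $\epsilon$ exceed the supremum in the statement. Write the projection of $u(\tau)$ onto $x_t+\epsilon B$ as $x_t+\epsilon b$, and put $\nu=u(\tau)-x_t-\epsilon b\in N_B(b)$. By (8), almost everywhere on $[T,t]$,

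$$\frac{d}{d\tau}\,\frac12|\nu|^2=-\langle M\nu,\nu\rangle-\langle M\nu,\epsilon b+x_t-x_\tau\rangle\le-\beta|\nu|^2 .$$

Integrate, use $|\nu(T)|\le|u(T)-x_t|$ and $|u(t)-x_t|\le|\nu(t)|+K\epsilon$, and let $\epsilon$ decrease to the supremum.

(b) Let $h_B$ be the support function of $B$, so that $0\le h_B\le K|\cdot|$. At almost every time, $\frac{d}{dt}h_B(v)=\langle b,\dot v\rangle$, where $b$ is any maximizer of $\langle\cdot,v\rangle$ on $B$. Since $v\in N_B(b)$, we may apply (8) to each $A_i^\top A_i$ and obtain

$$(11)\qquad |\dot u|\le\sum_i\omega_i|A_i|\,|A_iv|\le-\frac{d}{dt}h_B(v)+K|\dot x_t| .$$

Integration completes the proof. □

*Remark 5.1.* The estimate behind [8, Theorem 3.2] involves the derivative of the optimal path, whereas (a) involves only its oscillation. For a constant path, (b) is a continuous analogue of the absolute convergence of relaxed projections studied in [13].

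## 6. APPLICATION TO LINEAR PROGRAMMING

Consider

$$(LP)\qquad\min\{c^\top x:Ax\le b\},$$

where the rows $A_i$ are nonzero and the optimal set is nonempty and bounded. Let

$$f(x,r)=c^\top x+\sum_i\theta(A_ix-b_i,r).$$

We take either the exponential penalty $\theta(\xi,r)=r\exp(\xi/r)$ or, when $Ax<b$ is feasible, the logarithmic barrier $\theta(\xi,r)=-r\ln(-\xi)$.

We use the following known facts, collected in [8, §§3.2, 4 and 5]. In both cases $(H)$, $(C)$ and (1) hold. Moreover, the dual path $\bar\lambda_i(r)=\partial_\xi\theta(A_ix(r)-b_i,r)$ converges to a dual optimal solution $\lambda^*$.

For the exponential penalty, the parametrizations $\alpha/\ln(t+2)$ satisfy neither the slow nor the fast condition stated for that method in [8]. Convergence is known from [4]. Theorem 4.4 determines where the limits lie.

**Proposition 6.1.** *Consider the exponential penalty. Put $\sigma_i=b_i-A_ix^*$, and let $r(t)=\alpha/\ln(t+2)$, where $\alpha>0$ differs from every $\sigma_i$. The closure of the set of limits of solutions, over all initial times and points, is*

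$$\{z:\ A_iz=A_ix^*\text{ if }\sigma_i<\alpha,\quad A_iz\le b_i-\alpha\text{ if }\sigma_i>\alpha\}.$$

*Proof.* The vector field is smooth, and the Gronwall estimate in the proof of Theorem 3.1, with $p(t)=x_t$, excludes blow-up. So Theorem 4.4 applies.

Put $\phi(\xi)=\exp(\xi)-1-\xi\ge0$. The optimality condition for $x(r)$ gives

$$G(d,t)=r\sum_i\exp\big[(A_ix(r)-b_i)/r\big]\,\phi(A_id/r),\qquad r=r(t).$$

The $i$-th term vanishes if $A_id=0$. Otherwise it equals

$$(t+2)^{-[\sigma_i-(A_id)_+]/\alpha+o(1)} .$$

If $x^*+d$ is outside the stated polyhedron, some nonzero term has $\sigma_i-(A_id)_+<\alpha$, so $d\notin D$. If $x^*+d$ is inside and $0<s<1$, every nonzero term of $G(sd,t)$ has $\sigma_i-s(A_id)_+>\alpha$, so $sd\in D$. The polyhedron is therefore $x^*+\overline D$. □

In [8, Corollary 3.5 and Proposition 5.3], the multipliers are shown to converge pointwise when $r(t)$ decays slowly. In an integral sense they converge at any speed of decay.

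**Proposition 6.2** (Convergence of multipliers). *For either scheme, let the parametrization be nonincreasing and locally absolutely continuous. Let $u$ be a solution on $[0,\infty)$, and put $\lambda_i(t)=\partial_\xi\theta(A_iu(t)-b_i,r(t))$. Then $u$ has finite length, and*

$$\sum_i|A_i|\int_0^\infty|\lambda_i(t)-\bar\lambda_i(r(t))|\,dt\le K\Big(|u(0)-x(r(0))|+\int_0^{r(0)}|x'(r)|\,dr\Big),$$

*where $K$ depends only on $A$. In particular, $\int_t^{t+1}|\lambda(\tau)-\lambda^*|\,d\tau\to0$ as $t\to\infty$.*

*Proof.* Finite length follows from Theorem 5.2(b) and (1). In the proof of that theorem we may take $\omega_i$ to be the average of $\partial_\xi^2\theta(\cdot,r(t))$ between $A_ix_t-b_i$ and $A_iu(t)-b_i$. Then $\omega_iA_iv=\lambda_i(t)-\bar\lambda_i(r(t))$, and the bound follows by integrating (11). The last assertion follows because $\bar\lambda(r(t))\to\lambda^*$. □
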